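\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\sN}{\mathsf N}
\newcommand{\mom}{\mathfrak m}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\quad}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}

\title{The Cost of Global Boundedness for Shallow GELU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Four GELU neurons multiply two numbers from $[-1,1]$ to any accuracy $\eps$, but the resulting network is very large outside this domain. Yakovlev and Puchkin keep their approximators globally bounded by adding a layer that clips the input. We determine the cost of doing without that layer. A network with one hidden layer that is bounded by a constant on the whole space needs $\Theta(\log^{4/5}(1/\eps))$ neurons to multiply, or to approximate any other nonaffine polynomial. We find the full dependence on the global bound. We also obtain the exact orders for the exponential function, for the reciprocal function and, when three or more derivatives must stay bounded, for the identity and the Heaviside function. The lower bounds allow arbitrary real weights. The upper bounds hold in Sobolev norms of any order, with weights polynomial in $1/\eps$.
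\end{abstract}

\tableofcontents

\section{Introduction}

One hidden layer with a fixed number of GELU neurons \cite{HG} approximates a polynomial on a cube to any accuracy $\eps$. The construction is a magnified finite difference \cite{LTR}, and the magnification shows outside the cube: the squaring network of Yakovlev and Puchkin \cite[Lemma 3.6]{YP} takes values of order $\eps^{-2}$. With unbounded domains in mind, these authors ask for two properties at once:
\begin{align}\label{eq:problem}
(i)\quad \|\varphi-f\|_{W^{m,\infty}(\Omega)}\le\eps,
\qquad
(ii)\quad \|\varphi\|_{W^{m,\infty}(\R^d)}\le M .
\end{align}
They obtain $(ii)$, with $M$ polylogarithmic in $1/\eps$, by placing a clipping layer in front of the network. For the product of two numbers this gives two hidden layers of constant size \cite[Lemma 3.8]{YP}.

We ask what property $(ii)$ costs when there is no second layer. Write $\Lambda=\log(1/\eps)$. For a large constant $M$, the least number of neurons in a single hidden layer turns out to have the following order.
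\begin{center}
\begin{tabular}{lll}
\hline
target & neurons & \\
\hline
identity, Heaviside function, clipping ($m\ge3$) & $\sqrt{\Lambda\log\Lambda}$ & Theorem \ref{th:affine}\\
product, any polynomial of degree at least two & $\Lambda^{4/5}$ & Theorem \ref{th:poly}, Corollary \ref{co:multi}\\
exponential function on $[-1,1]$ & $\Lambda/\log\Lambda$ & Theorem \ref{th:exp}\\
reciprocal function on $[1,3]$ & $\Lambda$ & Theorem \ref{th:exp}\\
\hline
\end{tabular}
\end{center}
The second line is the main result. We prove it uniformly in $M$: the number of neurons is of order
\begin{align*}
1+\frac{\Lambda}{\Lambda^{1/5}+\log M}.
\end{align*}
Thus constant size requires $M\ge\eps^{-c}$, and the polylogarithmic $M$ of \cite{YP} is no cheaper than a constant one.

Here is a heuristic for the exponent. A group of $k$ neurons of width $R$ reproduces $x^2$ on $[-1,1]$ with error about $R^{-k}$, but it follows the parabola up to $|x|\approx R$. The excess has to be cancelled by neurons that are invisible from $[-1,1]$. At distance $r$, such neurons have width at most $r/\sqrt\Lambda$, and cancelling to relative accuracy $R^{-2}$ on $[r,2r]$ takes $\sqrt{\Lambda\log R}$ of them. The total $\Lambda/\log R+\sqrt\Lambda\log^{3/2}R$ is smallest when $\log R\asymp\Lambda^{1/5}$. Most of our work goes into showing that no other arrangement of widths, centres and signed coefficients does better.

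It is known that the weights of fixed-size networks may have to diverge as the error decreases \cite{PRV,MKC}, and there are size lower bounds for networks with bounded weights \cite{TT}. Condition $(ii)$ does not bound the weights, so these results do not apply. The density theorem on the whole space in \cite{vN} gives no rates. We know of no earlier lower bound for problem \eqref{eq:problem} with a polynomial target that grows as $\eps\to0$.

Our methods come from the study of sums of Gaussians. The closest result is \cite[Theorem 8.1]{SGA}. Given a gap among the widths of $N$ Gaussians, it bounds the broad part of their sum by the supremum of the full sum on an interval, with a loss that is essentially $\exp\{\cO(N\log N)\}$. From that work we take the use of such a gap and the idea of spending two degrees of a polynomial on each narrow Gaussian. Lemma \ref{lem:back} is a variant, proved here in full, in which the observed interval can be exponentially shorter than the widths at the gap. Counting the zeros of a Gaussian sum by the heat flow is due to \cite{KMV}, and testing against a polynomial with the same sign changes is classical \cite{Rob}. For equal widths, the relation between the density of centres and the accuracy appears in \cite{MS} (upper bounds) and \cite{MWY} (lower bounds through trigonometric moments).

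\head{Paper structure}
Section \ref{sec:prelim} fixes the setting and attaches a solution of the heat equation to a network. Section \ref{sec:main} states the results and proves the lower bounds. The matching constructions are in Appendix \ref{sec:deferred}, and supporting lemmas are in Appendix \ref{sec:aux}.

\head{Notation}
Logarithms are natural, and $\Lambda=\log(1/\eps)$ is always assumed large enough. The symbol $o(1)$ refers to $\eps\to0$. Positive constants $c$, $C$, and those hidden in $\lesssim$, $\asymp$, $\cO$, may depend on the target and on $m$. In Theorems \ref{th:affine} and \ref{th:exp} they may also depend on $M$. We write $\xi$ for a standard normal random variable.

\section{Preliminaries and notations}\label{sec:prelim}

\head{Neural networks}
Let $\gelu(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function. A shallow network with $n$ neurons is a function
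\begin{align*}
\varphi(x)=\alpha_0+\sum_{j=1}^n\alpha_j\,\gelu(w_j^\top x-b_j),\qquad x\in\R^d .
\end{align*}
Its weight magnitude $B$ is the largest absolute value of a parameter. We use the norm $\|f\|_{W^{m,\infty}(\Omega)}=\max_{|\mathbf k|\le m}\sup_\Omega|\partial^{\mathbf k}f|$. The least $n$ for which \eqref{eq:problem} can be met, with no restriction on $B$, is denoted by $\sN_m(f,\Omega,\eps,M)$. Except in Corollary \ref{co:multi}, we take $d=1$.

\head{Gaussians}
Put $\gamma_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. The Hermite polynomials are given by $\cH_i\gamma_1=(-\partial)^i\gamma_1$ and satisfy $|\cH_i(x)|\le\sqrt{i!}\,e^{x^2/4}$ (see \cite[Lemma B.1]{YP}). We often use the relations
\begin{align}\label{eq:gauss}
|\partial^i\gamma_t|\le\sqrt{2\,i!}\;t^{-i/2}\gamma_{2t},
\qquad
\gamma_{2t}(x)=\sqrt2\,e^{-x^2/(8t)}\gamma_{4t}(x),
\qquad
|\gamma_t(x+\ii y)|=e^{y^2/(2t)}\gamma_t(x).
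\end{align}
Let $\rho_t$ be the convolution of $\max\{x,0\}$ with $\gamma_t$. Then
\begin{align}\label{eq:gelu}
\sqrt t\,\gelu(x/\sqrt t)=\rho_t(x)-t\gamma_t(x)=\rho_t(x)-2t\,\partial_t\rho_t(x),
\qquad \gelu(-x)=\gelu(x)-x .
\end{align}

\head{Heat extension}
In \eqref{eq:gelu}, replace $\partial_t$ by a difference quotient and perturb $t$ slightly. This changes a network by an arbitrarily small amount in $W^{3,\infty}(\R)$. In the lower bounds we may therefore replace $\eps$, $M$ by $2\eps$, $2M$ and assume that
\begin{align}\label{eq:form}
\varphi''(x)=\sum_{j=1}^qc_j\gamma_{t_j}(x-\mu_j),\qquad q\le2n,\qquad t_1,\dots,t_q>0\ \text{ distinct}.
\end{align}
We call $(\mu_j,t_j)$ a \emph{source} with \emph{centre} $\mu_j$, and define the \emph{heat extension}
\begin{align}\label{eq:u}
u(x,t)=\sum_{j:\,t_j>t}c_j\gamma_{t_j-t}(x-\mu_j),\qquad (x,t)\in\R^2 .
\end{align}
Then $u(\cdot,0)=\varphi''$. Away from the sources, $u$ is smooth and $\partial_tu=-\frac12\partial_x^2u$.

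A smooth function $v$ is \emph{caloric} if $\partial_tv=\frac12\partial_x^2v$. Suppose that $a<b$ are not centres and that $t_0<T$ are not among the $t_j$. For caloric $v$, differentiate $\int_a^buv\,\dd x$ in $t$ and add up its jumps at the times $t_j$. This gives
\begin{align}\label{eq:green}
\int_a^b(uv)(x,t_0)\,\dd x-\int_a^b(uv)(x,T)\,\dd x
={\sum_j}'c_jv(\mu_j,t_j)+\frac12\int_{t_0}^T\big[v\,\partial_xu-u\,\partial_xv\big]_{x=a}^{x=b}\,\dd t ,
\end{align}
where $\sum'$ runs over the sources in $(a,b)\times(t_0,T)$. Put
\begin{align*}
\Gamma(x)=|\varphi(x)|+|\varphi'(x)|+\int_0^T(|u|+|\partial_xu|)(x,t)\,\dd t,
\qquad
V=\max_{\{a,b\}\times[0,T]}(|v|+|\partial_xv|).
\end{align*}
Taking $t_0=0$ and integrating by parts twice, we get
\begin{align}\label{eq:test}
\bigg|{\sum_j}'c_jv(\mu_j,t_j)+\int_a^b(uv)(x,T)\,\dd x-\int_a^b\varphi(x)\,\partial_x^2v(x,0)\,\dd x\bigg|\le\big(\Gamma(a)+\Gamma(b)\big)V .
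\end{align}

\section{Main results}\label{sec:main}

Subsection \ref{sec:heat} bounds the heat extension without any information on the coefficients $c_j$. These bounds are applied to piecewise affine targets in Subsection \ref{sec:elem} and to polynomials in Subsection \ref{sec:poly}. Subsection \ref{sec:exp} treats the exponential and the reciprocal functions.

\subsection{Estimates for the heat extension}\label{sec:heat}

In this subsection, $f$ is either a polynomial of degree at most $p$, or $f(x)=e^x$ and $p=0$. Put
\begin{align}\label{eq:g}
g(x,t)=\sum_{l\ge0}\frac{(-t/2)^l}{l!}f^{(2l+2)}(x).
\end{align}
Then $g(\cdot,0)=f''$ and $g(\cdot,t)*\gamma_s=g(\cdot,t-s)$, and each $g(\cdot,t)$ has at most $p$ sign changes. The choice $f=0$, $p=0$ is allowed. We measure $w=u-g$ near a point $y$, at the scale $\sqrt s$, by
\begin{align*}
\mom_s(w,y)=\sup_{i\ge0}\frac{s^{i/2}}{(i+2)!}\,|\partial_x^iw(y,-s)| .
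\end{align*}
Since $\partial_x^iw(\cdot,-s)=(\varphi-f)*\partial^{i+2}\gamma_s$, the first relation in \eqref{eq:gauss} gives
\begin{align}\label{eq:mom}
\mom_s(w,y)\le s^{-1}\big(|\varphi-f|*\gamma_{2s}\big)(y).
\end{align}
Below, $K$ is an integer with $K\ge\max\{2,\,2q+p\}$, and the constants $C$ in exponents are absolute.

\begin{Lem}[backward estimate]\label{lem:back}
Let $s,t>0$ and $0<\tau\le t+s$. Suppose that $[t,t+\tau]$ contains no $t_j$. Then, for all $x,y\in\R$,
\begin{align*}
|w(x,t)|\le\left(\frac{K(t+s)^2}{s\tau}\right)^{CK}e^{(x-y)^2/(t+s)}\,\mom_s(w,y).
\end{align*}
\end{Lem}

\begin{proof}
By translation, assume $y=0$. For $\theta\in[t,t+\tau]$ put
\begin{align*}
\sigma=s+\theta,\qquad U_\theta(z)=e^{-z^2/2}\,w(z\sqrt\sigma,\theta),\qquad \|U\|_*=\sup_{z\in\R}\frac{|U(z)|}{(1+|z|)^K}.
\end{align*}
The norms $\|U_\theta\|_*$ are bounded on $[t,t+\tau]$, because this interval contains no $t_j$.

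\head{Step 1: a test function with the right signs}
Fix $\theta$ with $U_\theta\not\equiv0$, and let $q_-$ be the number of $t_j<\theta$. By Lemma \ref{lem:signs}, the analytic function $w(\cdot,\theta)$ changes sign at $\nu\le2(q-q_-)+p$ points. Put $D=2q_-+\nu\le K$ and consider the caloric functions
\begin{align*}
v(x,t')=\sum_{i=0}^Da_i\,\sigma^{i/2}(-\partial)^i\gamma_{s+t'}(x).
\end{align*}
Require $v=\partial_xv=0$ at the $q_-$ sources with $t_j<\theta$, and $v(\cdot,\theta)=0$ at the $\nu$ sign changes. These $D$ linear conditions have a nonzero solution. By Lemma \ref{lem:sturm}, $v(\cdot,\theta)$ has at most $D-2q_-=\nu$ real zeros, counted with multiplicity. Its zeros are thus exactly the prescribed ones, and they are simple. Hence $v(\cdot,\theta)w(\cdot,\theta)$ has constant sign.

Since $v$ vanishes at the sources with $t_j<\theta$, the semigroup property gives
\begin{align*}
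\int_\R(vw)(x,\theta)\,\dd x=\int_\R(vw)(x,0)\,\dd x=\sum_{i=0}^Da_i\,\sigma^{i/2}\,\partial_x^iw(0,-s).
\end{align*}
We have $v(x,\theta)=\gamma_\sigma(x)Q(x/\sqrt\sigma)$ with $Q=\sum_ia_i\cH_i$. Normalize $v$ so that $Q(z)=\prod_l(z-z_l)/\max\{1,|z_l|\}$, where $z_l$ are the complex roots. Then $|Q(z)|\le(1+|z|)^K$, and orthogonality gives $|a_i|\le(\E Q(\xi)^2)^{1/2}\le K^{CK}$. As $\sigma\le2(t+s)$, we conclude that
\begin{align}\label{eq:J}
\int_\R|Q\,U_\theta|\le J:=\big(K(t+s)/s\big)^{CK}\,\mom_s(w,0).
\end{align}

\head{Step 2: removing the polynomial}
Let $z\in\R$ and $0<\eta\le1/K$. A subset of $[z,z+\eta]$ of measure at least $\eta/2$ lies at distance at least $\eta/(4K)$ from all the roots. For $\zeta$ in this subset, the inequality $\max\{1,|z_l|\}\le1+|\zeta|+|\zeta-z_l|$ yields
\begin{align*}
|Q(\zeta)|\ge\left(\frac{\eta}{12K(1+|z|)}\right)^K .
\end{align*}
So \eqref{eq:J} bounds $|U_\theta|$ at some point of $[z,z+\eta]$. The mean value theorem and $(1+|z|+\eta)^K\le e(1+|z|)^K$ now give
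\begin{align}\label{eq:hole}
\|U_\theta\|_*\le(12K/\eta)^{K+1}J+e\eta\,\|U_\theta'\|_* .
\end{align}
This also holds if $U_\theta\equiv0$.

\head{Step 3: absorbing the derivative}
Let $\theta<\theta'\le t+\tau$ and $\beta=\sqrt{(\theta'-\theta)/\sigma}$. Completing the square in the identity $w(\cdot,\theta)=w(\cdot,\theta')*\gamma_{\theta'-\theta}$, we find
\begin{align*}
U_\theta(z)&=\sqrt{1+\beta^2}\;\E\,U_{\theta'}\big(z\sqrt{1+\beta^2}+\beta\xi\big),\\
U_\theta'(z)&=\frac{1+\beta^2}{\beta}\;\E\Big[\xi\,U_{\theta'}\big(z\sqrt{1+\beta^2}+\beta\xi\big)\Big].
\end{align*}
If $\beta\le1/K$, then $(1+|z\sqrt{1+\beta^2}+\beta\xi|)^K\le(1+|z|)^Ke^{1+|\xi|}$, so $\|U_\theta'\|_*\le C\beta^{-1}\|U_{\theta'}\|_*$. Taking for $\eta$ a small absolute multiple of $\beta$ in \eqref{eq:hole}, we get
\begin{align*}
\|U_\theta\|_*\le(CK/\beta)^{K+1}J+\tfrac12\|U_{\theta'}\|_* .
\end{align*}
Iterate this along $\theta_0=t$, $\theta_l=\theta_{l-1}+\tau/(2K^2l^2)$. These times stay in $[t,t+\tau]$, and at the $l$-th step $K\le\beta^{-1}\le2Kl\sqrt{(t+s)/\tau}$. Therefore
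\begin{align*}
\|U_t\|_*\le J\sum_{l\ge1}2^{1-l}\Big(CK^2l\sqrt{(t+s)/\tau}\Big)^{K+1}\le J\,\big(K(t+s)/\tau\big)^{CK}.
\end{align*}
The lemma follows because $(1+|z|)^K\le K^{CK}e^{z^2/2}$.
\end{proof}

The first consequence is that the broad neurons must follow the target far beyond $[-1,1]$.

\begin{Co}[propagation of accuracy]\label{co:prop}
Suppose that $|\varphi-f|\le2\eps$ on $[-1,1]$ and $|\varphi|\le2M$ on $\R$, where $M\ge1$. For every $X\ge1$ there is $T\in[4X^2/\Lambda,\,8X^2/\Lambda]$, different from all $t_j$, such that
\begin{align*}
|u(x,T)-g(x,T)|\le(KX)^{CK}Me^{-\Lambda/2}\qquad\text{for }|x|\le X .
\end{align*}
\end{Co}

\begin{proof}
Take $s=1/(8\Lambda)$. By \eqref{eq:mom} and the second relation in \eqref{eq:gauss}, $\mom_s(w,0)\lesssim\Lambda M\eps$. Put $T_0=4X^2/\Lambda$ and $\tau=T_0/(2K)$. Since $q<K$, there is $T\in[T_0,2T_0]$ such that $[T,T+\tau]$ contains no $t_j$. Apply Lemma \ref{lem:back}, noting that $(T+s)^2/(s\tau)\le576KX^2$ and $x^2/(T+s)\le\Lambda/4$.
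\end{proof}

The second consequence controls the boundary terms in \eqref{eq:test}. Put $\delta=\Lambda^{-2}$, and call a point \emph{clear} if its distance from every centre exceeds $2\delta$. When $q\le\Lambda$, the points that are not clear have total measure $o(1)$.

\begin{Lem}[bounds near a clear point]\label{lem:strip}
Let $K\le\Lambda$ and $\Lambda^{-1}\le T\le\Lambda$, and let $a$ be clear. Suppose that $\mom_s(u,y)\le\Lambda/s$ whenever $|y-a|\le2\delta$ and $0<s\le2T$. Then
\begin{align*}
|u|+|\partial_xu|\le\Lambda^{CK}\qquad\text{on }[a-\delta/2,\,a+\delta/2]\times[0,T].
\end{align*}
In particular, if $|\varphi|\le\Lambda$ on $\R$, then $\Gamma(a)\le\Lambda^{CK}$ at every clear point $a$.
\end{Lem}

\begin{proof}
Let $0<\tau\le1$, and let $t\in(0,2T]$ be farther than $\tau$ from each of $0,t_1,\dots,t_q$. Lemma \ref{lem:back} with $f=0$, $s=t$ and $x=y$ gives
\begin{align}\label{eq:goodtimes}
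|u(y,t)|\le(\Lambda/\tau)^{CK}\qquad\text{for }|y-a|\le2\delta .
\end{align}
For $0<r\le2\delta$, let $H(r)$ be the maximum of $|u|$ on the rectangle $\mathcal R(r)=[a-r,a+r]\times[0,T+r^2/4]$. It is finite because $a$ is clear. If $r+h\le2\delta$, the interior estimates for the heat equation \cite[Section 2.3.3]{Ev}, with time reversed, give
\begin{align}\label{eq:interior}
h|\partial_xu|+h^2|\partial_tu|\le CH(r+h)\qquad\text{on }\mathcal R(r).
\end{align}
Every time interval of length $ch^2$ contains a time at which \eqref{eq:goodtimes} holds with $\tau=ch^2/(4K)$. For a small absolute $c$, the mean value theorem in $t$ therefore yields
\begin{align*}
H(r)\le(\Lambda/h)^{CK}+\tfrac12H(r+h).
\end{align*}
Start at $r=\delta$ and iterate with $h=\delta/(2l^2)$, $l=1,2,\dots$. Since $K\le\Lambda$, this gives $H(\delta)\le\Lambda^{CK}$. The bound for $\partial_xu$ is \eqref{eq:interior} with $r=h=\delta/2$. The last claim follows from \eqref{eq:mom} and from the Taylor bound
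\begin{align}\label{eq:slope}
|\varphi'(a)|\le\frac4\delta\sup_\R|\varphi|+\delta\max_{|x-a|\le\delta/2}|u(x,0)| .
\end{align}
\end{proof}

We also need a test function that vanishes at given sources, is nonnegative at time $T$, and is very small on the sides of a rectangle.

\begin{Lem}[periodic test function]\label{lem:trig}
Let $b=a+L$, and suppose that $(a,b)\times(0,T)$ contains at most $N$ sources, where $N\ge1$ is an integer. Put $\omega=4\pi N/L$ and $\kappa=32\pi^2NT/L^2$, and assume $\kappa\le1/2$. Then there is a caloric function $v$ that vanishes at these sources and satisfies
\begin{align*}
(i)&\quad v(\cdot,T)\ge0,\qquad \int_a^bv(x,T)\,\dd x=1,\\
(ii)&\quad \int_a^b|\partial_x^iv(x,t)|\,\dd x\le\omega^ie^{\omega^2T/2}\qquad\text{for }i\ge0,\ 0\le t\le T,\\
(iii)&\quad V\le2(\omega+\omega^2)\kappa^N .
\end{align*}
\end{Lem}

\begin{proof}
Let $k\le N$ be the number of these sources. The caloric functions that are $L$-periodic trigonometric polynomials in $x$ of degree at most $k+N$ form a space of dimension $2k+2N+1$. Choose $v\ne0$ in this space with $v=\partial_xv=0$ at the $k$ sources and $\partial_x^iv(a,T)=0$ for $i<2N$. By Lemma \ref{lem:sturm}, $v(\cdot,T)$ has at most $2N$ zeros per period. So it has no zero in $(a,b)$, and we can normalize it to get $(i)$.

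All frequencies of $v$ are at most $\omega$, and
\begin{align*}
v(\cdot,t)=\sum_{l\ge0}\frac{((t-T)/2)^l}{l!}\,\partial_x^{2l}v(\cdot,T).
\end{align*}
Bernstein's inequality in $L^1$ gives $(ii)$. By $(i)$, the Fourier coefficients of $v(\cdot,T)$ are at most $1/L$ in modulus, so $|v(\cdot,T)|\le(4N+1)/L\le\omega$. At $x\in\{a,b\}$, the terms with $l<N$ vanish together with their first derivatives. Bernstein's inequality in $L^\infty$ then gives $V\le(\omega+\omega^2)\sum_{l\ge N}(\omega^2T/2)^l/l!$. The $l$-th term of this sum is at most $\kappa^l$, which proves $(iii)$.
\end{proof}

\subsection{Approximation of elementary operations}\label{sec:elem}

The next theorem covers the identity on $[-1,1]$, the Heaviside function on $\R\setminus(-1,1)$, and the clipping function away from its corners.

\begin{Th}[piecewise affine targets]\label{th:affine}
Let $\Omega$ be a finite union of disjoint, nondegenerate, possibly unbounded closed intervals. Let $f$ be bounded and nonconstant on $\Omega$, and affine on each interval. For every $m\ge3$ and every sufficiently large fixed $M$,
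\begin{align*}
\sN_m(f,\Omega,\eps,M)\asymp\sqrt{\Lambda\log\Lambda}.
\end{align*}
The upper bound is attained with $\log B\lesssim\Lambda$.
\end{Th}

\begin{proof}
The construction is in Appendix \ref{sec:up-affine}. For the lower bound, we may assume $[-1,1]\subset\Omega$ after an affine change of variable. Suppose that $n\le c_0\sqrt{\Lambda\log\Lambda}$, where $c_0$ is small. Take $\varphi$ as in \eqref{eq:form}, and put $K=\lceil4c_0\sqrt{\Lambda\log\Lambda}\,\rceil$.

Since $f$ is not constant, $|\varphi'|\ge c$ at some point of a fixed bounded interval. Since $|\varphi|\le2M$, Taylor's formula gives $|\varphi''|\ge c$ at some point of a larger fixed interval. As $|\varphi'''|\le2M$, there are constants $X\ge1$ and $L>0$, and an interval $I\subset[-X,X]$ of length $2L$, on which $|\varphi''|\ge c$.

Corollary \ref{co:prop}, applied to the affine extension of $f|_{[-1,1]}$, provides $T\asymp1/\Lambda$ with $u(\cdot,T)=o(1)$ on $I$. Choose clear points $a$ and $b=a+L$ in $I$. By Lemma \ref{lem:strip}, $\Gamma(a)+\Gamma(b)\le\Lambda^{CK}$. Apply Lemma \ref{lem:trig} with $N=C_1K$. Then $\kappa\le\Lambda^{-1/3}$, so for a large absolute integer $C_1$ both $V$ and $(\Gamma(a)+\Gamma(b))V$ are $o(1)$. By \eqref{eq:green},
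\begin{align*}
\int_a^b\varphi''(x)\,v(x,0)\,\dd x=o(1),\qquad\text{whereas}\qquad\bigg|\int_a^b\varphi''(x)\,v(x,T)\,\dd x\bigg|\ge c .
\end{align*}
The difference of these two integrals is $\frac12\int_0^T\!\int_a^b\varphi''\,\partial_x^2v\,\dd x\,\dd t$. After one integration by parts, its absolute value is at most
\begin{align*}
MT\omega\,e^{\omega^2T/2}+o(1)\le\Lambda^{-1/3+Cc_0^2}+o(1).
\end{align*}
For small $c_0$ this tends to zero, a contradiction.
\end{proof}

In comparison, \cite[Lemmas 3.3 and 3.5]{YP} use $\cO(1)$ neurons, with derivative bounds that grow like a power of $\Lambda$. Theorem \ref{th:affine} gives the exact cost of removing this growth at the same depth.

\subsection{Approximation of polynomials}\label{sec:poly}

For a nonaffine polynomial, an obstruction of the same kind appears at many scales at once.

\begin{Th}[univariate polynomials]\label{th:poly}
Let $f$ be a polynomial of degree $p\ge2$, and let $m\ge0$. There are $M_0\ge1$ and $\eps_0>0$ such that, uniformly in $M\ge M_0$ and $\eps\in(0,\eps_0)$,
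\begin{align*}
\sN_m(f,[-1,1],\eps,M)\asymp1+\frac{\Lambda}{\Lambda^{1/5}+\log M}.
\end{align*}
The upper bound is attained with $\log B\lesssim\Lambda$.
\end{Th}

\begin{proof}
The construction is in Appendix \ref{sec:up-poly}. It suffices to prove the lower bound for $m=0$ and for $f$ with positive leading coefficient. Put $\lambda=\Lambda^{1/5}$ and $\ell=\lambda+\log M$. At least one neuron is needed, so suppose that
\begin{align*}
1\le n\le c_0\Lambda/\ell ,
\end{align*}
where the small constant $c_0$ depends only on $f$. Take $\varphi$ as in \eqref{eq:form}, and put $K=4n+p$. Then $K\ell\le Cc_0\Lambda$ and $K\lesssim\Lambda^{4/5}$.

\head{Step 1: finding a scale with few centres}
The interval $[e^\ell,e^{2\ell}]$ contains at least $\ell/3$ powers of $8$. For one of them, say $r$, the number of centres in $[r,8r)$ is at most
\begin{align*}
3q/\ell\le k:=\lceil6c_0\Lambda^{3/5}\rceil .
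\end{align*}
Apply Corollary \ref{co:prop} with $X=8r$. For small $c_0$ we have $(KX)^{CK}M\le e^{CK\ell}\le e^{\Lambda/4}$, so $|u(x,T)-g(x,T)|\le e^{-\Lambda/4}$ on $[r,8r]$. Since $r\to\infty$ and $T/r^2\to0$, formula \eqref{eq:g} shows that $g(x,T)\asymp r^{p-2}$ there.

Now replace $\varphi(x)$ by $r^{-p}\varphi(rx)$, $u(x,t)$ by $r^{2-p}u(rx,r^2t)$, and $T$ by $T/r^2$. This preserves \eqref{eq:form} and \eqref{eq:u}. After rescaling, $[1,8)$ contains at most $k$ centres, and
\begin{align}\label{eq:rescaled}
|\varphi|\le2e^{-2\lambda}\ \text{ on }\R,
\qquad c\le u(\cdot,T)\le C\ \text{ on }[1,8],
\qquad \frac{256}\Lambda\le T\le\frac{512}\Lambda .
\end{align}

\head{Step 2: discarding the other scales}
Lemma \ref{lem:strip} bounds $\Gamma$ at clear points by $\Lambda^{CK}$. We improve this to
\begin{align}\label{eq:local}
\Gamma(x)\le\Lambda^{Ck}\qquad\text{for every clear }x\in[7/2,\,11/2].
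\end{align}
Choose clear points $a\in(1,2)$ and $b\in(7,8)$. Then $\Gamma(a)+\Gamma(b)\le\Lambda^{CK}=e^{o(\Lambda)}$. Let $\tilde u$ be the part of the sum \eqref{eq:u} that comes from the sources in $(a,b)\times(0,T)$. It has at most $k$ terms. For $y\in[3,6]$, $x\in\{a,b\}$, $0<\theta\le3T$ and $i\ge0$, the relations \eqref{eq:gauss} and $|y-x|\ge1$ give
\begin{align}\label{eq:side}
|\partial^i\gamma_\theta(y-x)|+|\partial^{i+1}\gamma_\theta(y-x)|\le(i+2)!\;\theta^{-i/2}e^{-c\Lambda}.
\end{align}

First, apply \eqref{eq:test} to $v(x,t)=(\partial^i\gamma_{s+t})(y-x)$ with $0<s\le2T$. The sum over the sources equals $\partial_x^i\tilde u(y,-s)$. The two integrals are bounded using \eqref{eq:gauss} and \eqref{eq:rescaled}, and $V$ is bounded using \eqref{eq:side}. We obtain
\begin{align*}
\mom_s(\tilde u,y)\le C+2e^{-2\lambda}/s+o(1)\le\Lambda/s .
\end{align*}
So Lemma \ref{lem:strip} applies to $\tilde u$, with $2k$ in place of $K$. For every clear $x\in[7/2,11/2]$, it gives $|\tilde u|+|\partial_x\tilde u|\le\Lambda^{Ck}$ on $[x-\delta/2,x+\delta/2]\times[0,T]$.

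Second, let $i\in\{0,1\}$, and let $t_0\in[0,T)$ differ from all $t_j$. Apply \eqref{eq:green} to $v(x,t)=(\partial^i\gamma_{s+t-t_0})(y-x)$ and let $s\to0$. The first integral tends to $\partial_x^iu(y,t_0)$, and the sum tends to $\partial_x^i\tilde u(y,t_0)$. By \eqref{eq:rescaled} and \eqref{eq:side},
\begin{align*}
|\partial_x^i(u-\tilde u)(y,t_0)|\le C(T-t_0)^{-i/2}+o(1),\qquad y\in[3,6].
\end{align*}
The right-hand side is integrable in $t_0$. Together with the bound for $\tilde u$ and with \eqref{eq:slope}, this proves \eqref{eq:local}.

\head{Step 3: testing at the chosen scale}
Choose clear points $a'\in[7/2,9/2]$ and $b'=a'+1$. Apply Lemma \ref{lem:trig} on $[a',b']$ with $N=C_1k$. Then $\omega\le\Lambda$ and $\kappa\le\Lambda^{-1/3}$. By \eqref{eq:local}, a large integer $C_1$, independent of $c_0$, makes $(\Gamma(a')+\Gamma(b'))V=o(1)$. Now \eqref{eq:test} and \eqref{eq:rescaled} give
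\begin{align*}
c\le\int_{a'}^{b'}(uv)(x,T)\,\dd x\le2e^{-2\lambda}\,\omega^2e^{\omega^2T/2}+o(1).
\end{align*}
But $\omega^2T/2\le CC_1^2k^2/\Lambda\le CC_1^2c_0^2\,\lambda\le\lambda$ for small $c_0$. The right-hand side is then $o(1)$, a contradiction.
\end{proof}

\begin{Co}[multiplication and multivariate polynomials]\label{co:multi}
Theorem \ref{th:poly} holds for every polynomial $f$ of degree at least two on $[-1,1]^d$. In particular, for every $m\ge0$ and every sufficiently large fixed $M$,
\begin{align*}
\sN_m\big(x_1x_2,\,[-1,1]^2,\,\eps,\,M\big)\asymp\log^{4/5}(1/\eps).
\end{align*}
\end{Co}

\begin{proof}
For the lower bound, restrict the network to a line $\{tw:t\in\R\}$, where $\|w\|_\infty\le1$ and the top homogeneous part of $f$ does not vanish at $w$. For the upper bound, write $f(x)=\sum_{i=1}^If_i(w_i^\top x)$ with univariate polynomials $f_i$ and $\|w_i\|_1\le1$. By adding and subtracting a high power, we can arrange that $\deg f_i\ge2$ for all $i$. Apply Theorem \ref{th:poly} to each $f_i$ with $\eps/I$ and $M/I$.
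\end{proof}

In comparison, the two-hidden-layer multiplier of \cite[Lemma 3.8]{YP} has $\cO(1)$ neurons and $M=\Lambda^{\cO(1)}$. With the same $M$, one hidden layer needs order $\Lambda^{4/5}$ neurons. The extra layer in that construction is therefore necessary for constant size.

\subsection{Approximation of the exponential and the reciprocal}\label{sec:exp}

Without a global bound, $e^{-x}$ also needs only $\cO(1)$ neurons on $[-1,1]$, because it is the limit of $\gamma_1(a+x/a)/\gamma_1(a)$ as $a\to\infty$. With the bound, it is almost as expensive as the reciprocal.

\begin{Th}[exponential and reciprocal functions]\label{th:exp}
For every $m\ge0$ and every sufficiently large fixed $M$,
\begin{align*}
\sN_m(e^{-x},[-1,1],\eps,M)\asymp\frac{\Lambda}{\log\Lambda},
\qquad
\sN_m(1/x,[1,3],\eps,M)\asymp\Lambda .
\end{align*}
The upper bounds are attained with $\log B\lesssim\Lambda$.
\end{Th}

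\begin{proof}
The constructions are in Appendix \ref{sec:up-exp}. For the lower bounds, take $\varphi$ as in \eqref{eq:form}.

\head{Step 1: the exponential function}
By reflection, take $f(x)=e^x$, so that $g(x,t)=e^{x-t/2}$. Suppose that $n\le c_0\Lambda/\log\Lambda$, and put $K=4n+2$ and $r=\Lambda/512$. For small $c_0$, Corollary \ref{co:prop} with $X=8r$ gives $T\in[r/2,r]$ such that $u(\cdot,T)\ge e^{r/2}-1$ on $[r,8r]$. Choose clear points $a\in[r,2r]$ and $b=a+r$. By Lemma \ref{lem:strip}, $\Gamma(a)+\Gamma(b)\le e^{Cc_0\Lambda}$.

Apply Lemma \ref{lem:trig} with $N=\lceil c_1\Lambda\rceil$, where the absolute constant $c_1$ is so small that $\kappa\le1/2$ and $\omega^2\le1/2$. If $c_0$ is small compared with $c_1$, then $(\Gamma(a)+\Gamma(b))V=o(1)$. Now \eqref{eq:test} gives $e^{r/2}-1\le Me^{r/4}+o(1)$, which is false.

\head{Step 2: the reciprocal function}
Suppose that $n\le c_0\Lambda$, and put $k=\lceil2c_0\Lambda\rceil\ge q$ and $s=1/(16\Lambda)$. The function $F(x)=\int_0^\Lambda e^{-zx}\,\dd z$ is within $\eps$ of $1/x$ on $[1,3]$, and $|F(x)|\le\Lambda e^{\Lambda|x-2|}$ on $\R$. By \eqref{eq:gauss}, $(|F-\varphi|*\gamma_{2s})(2)\lesssim\Lambda\eps$.

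Choose a nonzero $v(x,t)=\sum_{i\le2q}a_i\,\partial^i\gamma_{s+t}(x-2)$ with $v=\partial_xv=0$ at all sources. By Lemma \ref{lem:sturm}, $v(\cdot,t)$ has no real zeros for $t>\max_jt_j$, and we may take it to be positive. Put $Q(z)=\sum_ia_iz^i$. Since
\begin{align*}
\int_\R v(x,t)\,e^{-zx}\,\dd x=Q(z)\,e^{-2z+(s+t)z^2/2},
\end{align*}
the polynomial $Q$ is positive on $\R$. Also $\int_\R v(x,0)\varphi''(x)\,\dd x=\sum_jc_jv(\mu_j,t_j)=0$. Hence
\begin{align*}
\int_0^\Lambda z^2Q(z)\,e^{-2z+sz^2/2}\,\dd z=\int_\R\partial_x^2v(x,0)\,(F-\varphi)(x)\,\dd x .
\end{align*}
Let $A=\max_i|a_i|k^i$. The coefficients of a polynomial of degree at most $2k+2$ are bounded by $C^k$ times its $L^1([0,1])$ norm. Restricting the left-hand integral to $[0,k]$ thus shows that it is at least $C^{-k}A$. By \eqref{eq:gauss}, the right-hand side is at most $A\Lambda^C(C\Lambda/k)^k\eps$. So $e^\Lambda\le\Lambda^C(C\Lambda/k)^k$, which fails for small $c_0$.
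\end{proof}

We have not tracked the dependence on $m$ or on the degree, which \cite{YP} does. For the exponential function on a half-line, as in \cite[Lemma 3.11]{YP}, our argument gives only the lower bound.

\appendix

\section{Deferred proofs}\label{sec:deferred}

We call a function \emph{realizable with $n$ neurons} if it is within $\cO(\eps^2)$, in $W^{m,\infty}(\R)$, of a shallow network with $n$ neurons and $\log B\lesssim\Lambda$.

\subsection{Proof of the upper bound in Theorem \ref{th:affine}}\label{sec:up-affine}

Fix a small $r>0$, a smooth function $F_0$, and a continuous piecewise affine function $F_1$ with finitely many knots. Choose them so that both agree with the affine extension of $f$ on the $2r$-neighbourhood of each component of $\Omega$, and so that they are equal and locally constant outside a compact set. Let $E$ be a finite union of bounded intervals that contains the open $r$-neighbourhood of the support of $F_1-F_0$ and lies at distance at least $r$ from $\Omega$.

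Put $\tau=r^2/(4\Lambda)$ and $F=(F_1-F_0)*\gamma_\tau$. By \eqref{eq:gauss}, $|F(x+\ii y)|\lesssim e^{y^2/\tau}$, with an additional factor $e^{-2\Lambda}$ when $x\notin E$. Lemma \ref{lem:sample} with $D=m\log\Lambda$ gives a sum $\Sigma$ of $\cO(\sqrt{\Lambda\log\Lambda})$ Gaussians. Consider
\begin{align*}
\psi=F_1*\gamma_\tau-\Sigma=F_0*\gamma_\tau+(F-\Sigma).
\end{align*}
The second expression shows that $\|\psi\|_{W^{m,\infty}(\R)}\le\|F_0\|_{W^{m,\infty}(\R)}+o(1)$. Convolution with $\gamma_\tau$ preserves affine functions, so the first expression, \eqref{eq:gauss} and Lemma \ref{lem:sample} give $\|\psi-f\|_{W^{m,\infty}(\Omega)}\lesssim\Lambda^{m/2}e^{-2\Lambda}$. Finally, $F_1*\gamma_\tau$ is a constant plus a combination of $\cO(1)$ shifts of $\rho_\tau$. By Lemma \ref{lem:real}, $\psi$ is realizable with $\cO(\sqrt{\Lambda\log\Lambda})$ neurons. \qed

\subsection{Proof of the upper bound in Theorem \ref{th:poly}}\label{sec:up-poly}

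Put $\lambda=\Lambda^{1/5}$. By monotonicity, we may assume $M\le e^\Lambda$.

\head{Step 1: the broad neurons}
Let $R=M^{1/(2p)}$ if $M\ge e^\lambda$, and $R=e^\lambda$ otherwise. Put $k=\lceil4\Lambda/\log R\rceil$, and take $G$, $Y$, $A$ from Lemma \ref{lem:taylor}. Then $A\lesssim(R\sqrt k)^p$ and $(22/Y)^k\le e^{-3\Lambda}$, so
\begin{align}\label{eq:broad}
\|G-f\|_{W^{m,\infty}([-12,12])}\le\eps^2 .
\end{align}
The function $G$ is realizable with $\cO(k)$ neurons, and Cauchy's estimate gives $\|G\|_{W^{m,\infty}(\R)}\lesssim A$. If $M\ge e^\lambda$, then $A\le M^{2/3}$ and $k\lesssim\Lambda/\log M$, and we are done. From now on $R=e^\lambda$, so that $k\asymp\Lambda^{4/5}$ and $\log A\lesssim\lambda$.

\head{Step 2: dyadic decomposition}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\begin{align*}
r_j=2^j,\qquad\tau_j=r_j^2/(48\Lambda),\qquad\chi_j=\chi(\cdot/r_j)*\gamma_{\tau_j},\qquad2\le j\le J,
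\end{align*}
where $R\sqrt\Lambda\le r_J<2R\sqrt\Lambda$. Then $1/(3\Lambda)\le\tau_j\le R^2/2$. By \eqref{eq:gauss}, both $|\chi_j(x+\ii y)|$ and $|1-\chi_j(x+\ii y)|$ are at most $e^{y^2/(2\tau_j)}$. The first gains a factor $2e^{-6\Lambda}$ for $|x|\ge5r_j/2$, and the second gains this factor for $|x|\le r_j/2$. Write
\begin{align*}
G=G\chi_2+\sum_{j=2}^{J-1}F_j+G(1-\chi_J),\qquad F_j=G\,(\chi_{j+1}-\chi_j).
\end{align*}

The term $G\chi_2$ is $\cO(1)$ in $W^{m,\infty}(\R)$. On $[-12,12]$ this follows from \eqref{eq:broad}. Elsewhere, $\chi_2$ and its first $m$ derivatives are $\cO(e^{-6\Lambda})$.

The term $G(1-\chi_J)$ is $\cO(Ae^{-\Lambda/16})$ in the strip $|y|\le1$. For $|x|\le r_J/2$ this follows from the bound on $1-\chi_J$, since $\tau_J\ge1/48$. For $|x|\ge r_J/2\ge3Y$ it follows from Lemma \ref{lem:taylor}$(ii)$. Hence this term is $o(1)$ in $W^{m,\infty}(\R)$.

\head{Step 3: the narrow neurons}
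Put $E_j=\{r_j/2\le|x|\le5r_j\}$. Then $|F_j(x+\ii y)|\le4Ae^{y^2/\tau_j}$, with an additional factor $e^{-6\Lambda}$ for $x\notin E_j$. The distance from $E_j$ to $[-1,1]$ is at least $r_j/4$. Lemma \ref{lem:sample} with $D=\log A+(m+1)\log\Lambda$ gives a sum $\Sigma_j$ of $\cO(\sqrt{\Lambda D})$ Gaussians such that
\begin{align*}
\|F_j-\Sigma_j\|_{W^{m,\infty}(\R)}\lesssim1/\Lambda,
\qquad
\|\Sigma_j\|_{W^{m,\infty}([-1,1])}\lesssim A\Lambda^{m/2}e^{-3\Lambda}.
\end{align*}
Let $\psi=G-\sum_j\Sigma_j$. Since $J\le\Lambda$, we get $\|\psi\|_{W^{m,\infty}(\R)}=\cO(1)$ and $\|\psi-f\|_{W^{m,\infty}([-1,1])}\le2\eps^2$. By Lemma \ref{lem:real}, $\psi$ is realizable with
\begin{align}\label{eq:count}
\cO\Big(k+\log(R\Lambda)\sqrt{\Lambda\log(A\Lambda)}\Big)
\end{align}
neurons. This is $\cO(\Lambda/\lambda+\Lambda^{1/2}\lambda^{3/2})=\cO(\Lambda^{4/5})$. \qed

\subsection{Proof of the upper bounds in Theorem \ref{th:exp}}\label{sec:up-exp}

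For $f(x)=e^{-x}$, apply Lemma \ref{lem:taylor} with $R=1$ and $k=\lceil8\Lambda/\log\Lambda\rceil$. Then $(22/Y)^k\le e^{-3\Lambda}$ and $\log A\le\sqrt\Lambda$, so \eqref{eq:broad} holds. Steps 2 and 3 of Appendix \ref{sec:up-poly} apply without change, because $k$ and $\log A$ are again $o(\Lambda)$. The count \eqref{eq:count} becomes $\cO(k+\Lambda^{3/4}\log\Lambda)=\cO(\Lambda/\log\Lambda)$.

For the reciprocal, put $\tau=1/(200\Lambda)$ and $H(x)=\int_0^{3\Lambda}e^{-zx-\tau z^2/2}\,\dd z$. Then $(H*\gamma_\tau)(x)=(1-e^{-3\Lambda x})/x$, and $|H^{(i)}(x)|\le i!\,x^{-i-1}$ for $x>0$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1/2,7/2]$ and vanishes outside $[1/4,4]$. The function $F=(\chi H)*\gamma_\tau$ is $\cO(1)$ in $W^{m,\infty}(\R)$. Since $|H(x-y)|\le3\Lambda e^{3\Lambda|y|}$ for $x\ge0$, the relations \eqref{eq:gauss} give $\|F-1/x\|_{W^{m,\infty}([1,3])}\le\Lambda^C\eps^2$. Lemma \ref{lem:sample} with $E=[0,5]$ and $D=2\Lambda$ approximates $F$ within $\Lambda^C\eps^2$, in $W^{m,\infty}(\R)$, by $\cO(\Lambda)$ Gaussians. It remains to apply Lemma \ref{lem:real}. \qed

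\section{Auxiliary results}\label{sec:aux}

\begin{Lem}[sign changes, after \cite{KMV}]\label{lem:signs}
Let $w=u-g$ be as in Subsection \ref{sec:heat}. Then $w(\cdot,\theta)$ has at most $p+2\,\#\{j:t_j>\theta\}$ sign changes.
\end{Lem}

\begin{proof}
Convolution with a Gaussian does not increase the number of sign changes of a function of at most exponential growth \cite{Kar}. Suppose that such a function $F$ has $\nu$ sign changes. Replacing $F$ by the constant $c_j/(2\eta)$ on $[\mu_j-\eta,\mu_j+\eta]$ adds at most two. Convolving and letting $\eta\to0$, we see that $F*\gamma_s+c_j\gamma_s(\cdot-\mu_j)$ has at most $\nu+2$ sign changes. Now start from $w(\cdot,\theta)=-g(\cdot,\theta)$ for $\theta\ge\max_jt_j$, and decrease $\theta$ past the $t_j$ one at a time.
\end{proof}

\begin{Lem}[loss of zeros, \cite{St}]\label{lem:sturm}
Let $v\ne0$ be either a finite sum $\sum_ia_i\,\partial^i\gamma_{s+t}(x-y)$ or a caloric trigonometric polynomial. Let $Z(t)$ be the number of real zeros of $v(\cdot,t)$ with multiplicity, counted per period in the second case. Then $Z$ is nonincreasing for $t\ge0$. It drops by at least two just after each time at which $v(\cdot,t)$ has a multiple real zero.
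\end{Lem}

\begin{proof}
In the first case, $v(\cdot,t)$ is a Gaussian times a polynomial whose degree does not depend on $t$, so no zeros arrive from infinity. In both cases it is thus enough to examine a real zero $x_0$ of $v(\cdot,t_0)$, of multiplicity $k$. For $t$ near $t_0$, exactly $k$ complex zeros lie near $x_0$. By Taylor's formula and the heat equation, $h^{-k}v(x_0+hz,t_0-h^2)$ tends to a nonzero multiple of $\cH_k(z)$ as $h\to0$, locally uniformly in $z\in\mathbb C$. Likewise, $h^{-k}v(x_0+hz,t_0+h^2)$ tends to a nonzero multiple of $\cH_k(\ii z)$. The zeros of $\cH_k$ are real and simple. By Hurwitz's theorem and conjugate symmetry, all $k$ nearby zeros are real just before $t_0$, and $k\bmod2$ of them are real just after.
\end{proof}

\begin{Lem}[Gaussians as GELU networks]\label{lem:real}
Consider a sum of $\nu$ terms, each of the form $\alpha\gamma_t(x-\mu)$ or $\alpha\rho_t(x-\mu)$. If $\nu$ and all $|\alpha|$, $|\mu|$, $t$, $1/t$ are at most $e^{\cO(\Lambda)}$, then the sum is realizable with $4\nu$ neurons.
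\end{Lem}

\begin{proof}
We have $\gelu''(x)=(2-x^2)\gamma_1(x)$ and $\partial_a[\gelu(ax)/a]=x^2\gamma_1(ax)$. Hence the four-neuron network
\begin{align*}
\frac{\gelu(x+\eta)-2\,\gelu(x)+\gelu(x-\eta)}{2\eta^2}+\frac1{2\eta}\left(\frac{\gelu((1+\eta)x)}{1+\eta}-\gelu(x)\right)
\end{align*}
is within $\cO(\eta)$ of $\gamma_1$ in $W^{m,\infty}(\R)$. By \eqref{eq:gelu}, $\rho_1=\gelu+\gamma_1$. Rescale, and take $\eta=e^{-C\Lambda}$ with $C$ large.
\end{proof}

\begin{Lem}[lattice sums, cf.\ \cite{MS}]\label{lem:sample}
Let $\tau>0$ and $D\ge1$, and let $E\subset\R$ be bounded. Let $F$ be entire and real on $\R$. Suppose that $|F(x+\ii y)|\le Ae^{y^2/\tau}$ for $x\in E$, and $|F(x+\ii y)|\le Ae^{-D}e^{y^2/\tau}$ for $x\notin E$. Put $t=\tau/8$ and $h=\sqrt{t/D}$. Then there is a sum $\Sigma(x)=\sum_{\mu\in E\cap h\Z}\alpha_\mu\gamma_t(x-\mu)$ with $|\alpha_\mu|\lesssim Ah$ such that, for $i\le m$ and $x\in\R$,
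\begin{align*}
|\partial^i(F-\Sigma)(x)|\lesssim A\tau^{-i/2}e^{-D},
\qquad
|\partial^i\Sigma(x)|\lesssim A\tau^{-i/2}e^{-\operatorname{dist}(x,E)^2/\tau}.
\end{align*}
\end{Lem}

\begin{proof}
Put $P(z)=\E F(z+\ii\sqrt t\,\xi)$. This function is entire and real on $\R$. It satisfies $|P(x+\ii y)|\le\sqrt2Ae^{y^2/(4t)}$, with an additional factor $e^{-D}$ for $x\notin E$. The mean value property of $F$ gives $P*\gamma_t=F$. Set $\alpha_\mu=hP(\mu)$.

Fix $z$ with $|\operatorname{Im}z|\le\sqrt t$. The function $\zeta\mapsto P(\zeta)\gamma_t(z-\zeta)$ has $L^1$ norm $\cO(Ae^{2y^2/t})$ on the line $\operatorname{Im}\zeta=y$. Shifting the contour to $|y|=t|\omega|/4$ shows that its Fourier transform at the frequency $\omega$ is $\cO(Ae^{-t\omega^2/8})$. By Poisson summation,
\begin{align*}
\Big|h\sum_{\mu\in h\Z}P(\mu)\gamma_t(z-\mu)-F(z)\Big|\lesssim A\sum_{l\ne0}e^{-\pi^2l^2D/2}\lesssim Ae^{-D}.
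\end{align*}
The terms with $\mu\notin E$ also contribute $\cO(Ae^{-D})$. Cauchy's estimate gives the first claim. The second follows from \eqref{eq:gauss} and $h\sum_{\mu\in h\Z}\gamma_{4t}(x-\mu)\lesssim1$.
\end{proof}

\begin{Lem}[Taylor polynomials with a Gaussian weight]\label{lem:taylor}
Let $f(z)=\sum_if_iz^i$ be entire with real coefficients. Let $R\ge1$, let $k\ge1$ be an integer with $Y:=R\sqrt k\ge13$, and put $A=1+\sum_i|f_i|Y^i$. Define $G(z)=e^{-z^2/(2R^2)}\Pi(z)$, where $\Pi$ is the Taylor polynomial of degree $k$ of $f(z)e^{z^2/(2R^2)}$ at the origin. Then:
\begin{itemize}
\item[$(i)$] $\|G-f\|_{W^{m,\infty}([-12,12])}\lesssim A(22/Y)^k$;
\item[$(ii)$] $|G(x+\ii y)|\le Ae^{y^2/R^2}$, with an additional factor $e^{-x^2/(4R^2)}$ if $|x|\ge3Y$;
\item[$(iii)$] if $k\log k+\log(AR)\lesssim\Lambda$, then $G$ is realizable with $8k$ neurons.
\end{itemize}
\end{Lem}

\begin{proof}
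The Taylor coefficients $a_i$ of $f(z)e^{z^2/(2R^2)}$ satisfy $\sum_i|a_i|r^i\le Ae^{r^2/(2R^2)}$ for $r\le Y$. For $|z|\le13$, the terms with $i>k$ therefore add up to at most $(13/Y)^kAe^{k/2}$. Cauchy's estimate gives $(i)$.

If $|z|\le Y$, then $|\Pi(z)|\le Ae^{|z|^2/(2R^2)}$. If $s=|z|^2/Y^2\ge1$, then $|\Pi(z)|\le A(es)^{k/2}$. Now $(ii)$ follows from $es\le e^s$, and from $es\le e^{s/2}$ for $s\ge9$.

For $(iii)$, expand $\Pi(Rx)$ in Hermite polynomials to get
\begin{align*}
G(Rx)=\sum_{i\le k}\beta_i\,\partial_\mu^i\gamma_1(x-\mu)\big|_{\mu=0}.
\end{align*}
Since $|\Pi(Rx)|\le Ae^{k/2}(1+|x|)^k$, orthogonality gives $|\beta_i|\le A(Ck)^k\le e^{\cO(\Lambda)}$. Replace the function $\mu\mapsto\gamma_1(x-\mu)$ by its Lagrange interpolant at the $2k$ nodes $0,\eta,\dots,(2k-1)\eta$, where $2k\eta\le1$. By Rolle's theorem, each derivative $\partial_\mu^i$ at $\mu=0$, with $i\le k$, changes by at most $(2k\eta)^k\sqrt{(2k+m)!}$ in the $W^{m,\infty}(\R)$ norm with respect to $x$. Take $\eta=e^{-C\Lambda/k}$ with $C$ large. Then $G$ is within $\eps^2$ of a sum of $2k$ Gaussians of variance $R^2$, whose coefficients are at most $e^{\cO(\Lambda)}\eta^{-k}=e^{\cO(\Lambda)}$. Lemma \ref{lem:real} applies to this sum.
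\end{proof}

\end{document}
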